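# A Short Proof of Geometric Ergodicity for Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a controller acts on a learned Gaussian process (GP) model, the predicted states form a Markov chain. Vinogradska et al. (2017) showed that this chain is geometrically ergodic if the GP prior has zero mean and a stationary covariance function. We give an elementary proof of their theorem. Under the prior, the successor state has the same distribution at every input, and conditioning on data reweights the prior by a positive, bounded likelihood. These two facts make the transition kernel a contraction in total variation, so Banach's fixed point theorem applies. The proof needs no drift or minorization condition and no estimate of the predictive mean or variance. The resulting bound is uniform over starting distributions and control policies.

**Keywords:** Gaussian Process, Learning Control, Geometric Ergodicity, Bayes' Rule

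## 1. Introduction

Gaussian processes are popular forward models in learning control because their predictions quantify what the data leave undetermined. A closed loop driven by such predictions is random and does not, in general, come to rest at a target. The natural long-term question is whether the *distribution* of its state settles down, and how fast.

Vinogradska et al. (2017) answer this question in their Theorem 24. For a zero-mean prior with stationary covariance function, the closed loop has exactly one invariant distribution and approaches it exponentially fast. This is the concluding theorem of their paper and its main addition to the earlier conference version. Their algorithms for computing stability regions are separate results, which we do not treat.

In this paper, we prove the theorem in full from Bayes' rule and Banach's fixed point theorem. The simplification comes from taking all expectations under the prior. There, stationarity is an exact identity, whereas the formulas for the posterior mean and variance obscure it.

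After reviewing related work and stating the problem, we collect the background in Section 2. Section 3 contains the proof, Section 4 gives two examples, and Section 5 concludes.

### 1.1 Related Work

The original proof establishes irreducibility, aperiodicity and smallness of compact sets. It then checks a drift criterion of Hansen (2003), which yields convergence through the theory of Harris chains (Meyn and Tweedie, 2009). The Harris theorem behind this step has short proofs by Hairer and Mattingly (2008) and Cañizo and Mischler (2021), but its drift and local mixing hypotheses must still be verified. For the squared exponential covariance, Beckers and Hirche (2016) bound the predictive moments and deduce mean square boundedness and the existence of a positive recurrent set.

The simplest alternative known to us uses Doeblin's theorem (see Cañizo and Mischler, 2021, Theorem 2.1). It is well known that a bounded map with additive Gaussian noise defines a uniformly ergodic chain (e.g., Kachaiev et al., 2026, Example 2.5), and we regard the adaptation to GPs as folklore. One bounds the predictive mean, bounds the predictive variance from above, and bounds it away from zero. The last bound needs an argument, since the model has no additive process noise. One then constructs a common lower bound for the Gaussian transition densities and converts it into a contraction. Lemma 2 below replaces all five steps and is about as long as the last one alone.

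Our tools are classical. Contraction in total variation goes back to Markov, Doeblin and Dobrushin (1956). Subtracting a constant from a test function, or a rank-one kernel from a transition kernel, is a standard way to estimate the contraction factor (Hairer and Mattingly, 2008; Tudisco, 2015). Describing a posterior by its density with respect to the prior is routine in Bayesian inverse problems (Stuart, 2010). The closest idea we know is the use of Girsanov densities to verify mixing conditions for diffusions (see Veretennikov, 2020, Section 2.4). Our contribution is the observation that a stationary prior and its likelihood give the contraction directly.

### 1.2 Problem Statement

We use the model of Vinogradska et al. (2017). States lie in $\mathbb R^D$, actions lie in $\mathbb R^F$, and the policy is a map $\pi\colon\mathbb R^D\to\mathbb R^F$. Under the prior, the components of the dynamics $f=(f_1,\dots,f_D)$ are independent zero-mean GPs on $\mathbb R^{D+F}$ with stationary covariance functions $k_m$. In particular, $k_m(z,z)=\sigma_{f,m}^2$ does not depend on $z$. The training data are finitely many noisy observations

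$$y^i_m=f_m(z^i)+\varepsilon^i_m,\qquad 1\le i\le N,\quad 1\le m\le D,$$

with independent noise $\varepsilon^i_m\sim\mathcal N(0,\sigma_{n,m}^2)$ and $\sigma_{n,m}^2>0$.

From state $x$, the next state is drawn from the GP predictive distribution at $(x,\pi(x))$. Thus, the transition probability $P(x,\cdot)$ is the posterior distribution of

$$S_x:=f(x,\pi(x)).$$

We require only that $\pi$ and the $k_m$ are Borel measurable, so that $P$ is a Markov kernel. The goal is to show that $P$ is geometrically ergodic.

## 2. Preliminaries

We first write GP regression in the form we need, and then recall the total variation distance. All sets and test functions are Borel. We write $\nu(h)=\int h\,d\nu$ and $Ph(x)=\int h(x')\,P(x,dx')$. The distribution $\nu P$ after one step satisfies $(\nu P)(h)=\nu(Ph)$.

### 2.1 Gaussian Process Regression

Throughout, the data are fixed, and $\mathbb E$ and $\Pr$ refer to the **prior**. By stationarity, $S_x$ has the same prior distribution $\gamma=\mathcal N\big(0,\operatorname{diag}(\sigma_{f,1}^2,\dots,\sigma_{f,D}^2)\big)$ for every $x$. That is,

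$$\gamma(h)=\mathbb E[h(S_x)]\qquad\text{for all }x. \tag{1}$$

Up to a constant factor, the likelihood of the data is

$$\ell=\exp\Big(-\sum_{i,m}\frac{(y^i_m-f_m(z^i))^2}{2\sigma_{n,m}^2}\Big)\in(0,1].$$

Let $M=1/\mathbb E[\ell]$ and $L=M\ell$. Bayes' rule reads

$$Ph(x)=\mathbb E[L\,h(S_x)],\qquad\text{where}\quad 0<L\le M,\quad \mathbb E[L]=1. \tag{2}$$

Both identities hold for bounded or nonnegative $h$, and each involves only finitely many Gaussian variables.

Equation (2) is the usual Gaussian predictive distribution (Rasmussen and Williams, 2006, Chapter 2) before the integral is evaluated. The two agree for every data vector $y$: both are versions of the same conditional law, both are weakly continuous in $y$, and $y$ has an everywhere positive density.

### 2.2 Total Variation

For probability measures $\nu,\nu'$ and a function $V\ge1$ that is integrable under both, let

$$\|\nu-\nu'\|_V=\sup_{|g|\le V}|\nu(g)-\nu'(g)|.$$

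For $V\equiv1$, this is the total variation distance $\|\nu-\nu'\|$. It is at most $2$ and makes the probability measures on $\mathbb R^D$ a complete metric space.

We use Banach's fixed point theorem in its standard form. If a map $T$ of a nonempty complete metric space into itself has Lipschitz constant $\rho<1$, then it has exactly one fixed point $\mu^*$, and $d(T^t\nu,\mu^*)\le\rho^t d(\nu,\mu^*)$ for all $\nu$ and $t\geq 0$.

## 3. Stochastic Stability of the Closed Loop

In this section, we state the stability notion, explain the idea of the proof, and carry it out.

### 3.1 Stability Notion

**Definition 1** *A Markov kernel $P$ is* $\varphi$-irreducible *for a nonzero measure $\varphi$ if every set $A$ with $\varphi(A)>0$ is reached with positive probability from every state. Such a kernel is* $V$-geometrically ergodic *for $V\colon\mathbb R^D\to[1,\infty)$ if there are a probability measure $\mu^*=\mu^*P$ and constants $C<\infty$, $\rho<1$ with*

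$$\|P^t(x,\cdot)-\mu^*\|_V\le C\,V(x)\,\rho^t\qquad\text{for all }x\in\mathbb R^D,\ t\ge0. \tag{3}$$

Theorem 24 of Vinogradska et al. (2017) asserts this property, which they obtain for $V(x)=1+\|x\|^2$, together with uniqueness of $\mu^*$.

### 3.2 Proof Sketch

Without data, $L=1$ and the chain forgets its state in one step. With data, we split $L=c+(L-c)$ for a small constant $c>0$. By (1), the first part contributes the same amount at every state, so it cancels when two state distributions are compared. The second part may change sign. However, $L$ rarely falls below $c$, so its expected absolute value is less than one.

### 3.3 Convergence to the Invariant Distribution

**Lemma 2** *There is $\rho\in(0,1)$, independent of the policy, such that $\|\nu P-\nu'P\|\le\rho\,\|\nu-\nu'\|$ for all probability measures $\nu,\nu'$.*

**Proof** Since $L>0$, we can choose $c\in(0,1]$ with $\Pr(L<c)\le 1/4$. Taking expectations in $|L-c|\le L-c+2c\,\mathbb 1_{\{L<c\}}$ gives

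$$\mathbb E|L-c|\le 1-c/2=:\rho.$$

Let $|h|\le1$. By (1) and (2), for every $x$,

$$|Ph(x)-c\gamma(h)|=\big|\mathbb E[(L-c)\,h(S_x)]\big|\le\rho.$$

Constants integrate to zero against $\nu-\nu'$. Hence

$$|(\nu P-\nu'P)(h)|=\big|(\nu-\nu')\big(Ph-c\gamma(h)\big)\big|\le\rho\,\|\nu-\nu'\|.\qquad\blacksquare$$

The lemma used that the likelihood is positive. Its boundedness handles unbounded test functions and gives the main result.

**Theorem 3** *The closed-loop system of Section 1.2 is $\gamma$-irreducible and has a unique invariant probability measure $\mu^*$. Let $V\colon\mathbb R^D\to[1,\infty)$ satisfy $\gamma(V)<\infty$, and set $B=M\gamma(V)$. Then, for every starting distribution $\nu$,*

$$\|\nu P^t-\mu^*\|_V\le 2B\rho^{\,t-1}\qquad\text{for all }t\ge1. \tag{4}$$

*The system is $V$-geometrically ergodic for every such $V$, in particular for $V(x)=1+\|x\|^2$.*

**Proof** If $\gamma(A)>0$, then $P(x,A)=\mathbb E[L\,\mathbb 1_A(S_x)]>0$ for every $x$, which is irreducibility. By Lemma 2 and Banach's theorem, there is a unique probability measure $\mu^*=\mu^*P$, and $\|\nu P^t-\mu^*\|\le2\rho^t$ for all $t\ge0$.

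Equations (1) and (2) give $PV\le B$. Thus, $\mu^*(V)\le B$ and $\nu P^t(V)\le B$ for $t\ge1$. If $|g|\le V$, then $|Pg|\le B$, and so

$$|(\nu P^t-\mu^*)(g)|=|(\nu P^{t-1}-\mu^*)(Pg)|\le2B\rho^{\,t-1}.$$

This proves (4). Taking $\nu=\delta_x$ gives (3) for $t\ge1$ with $C=2B/\rho$. For $t=0$, the left side of (3) is at most $V(x)+B\le C\,V(x)$, since $B\ge1$. ∎

### 3.4 Consequences

Theorem 3 gives more than the original statement. The right side of (4) depends on neither the starting distribution nor the policy. The weight $V$ may grow as fast as $\exp(b\|x\|^2)$, for any $b>0$ with $2b\max_m\sigma_{f,m}^2<1$. Furthermore, integrating $P(x,A)\le M\gamma(A)$ against $\mu^*$ gives $\mu^*\le M\gamma$. Hence the limiting distributions of all policies obey one Gaussian tail bound.

The constants can be made explicit. Let

$$a=\mathbb E[-\log\ell]=\sum_{i,m}\frac{(y^i_m)^2+\sigma_{f,m}^2}{2\sigma_{n,m}^2}.$$

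Jensen's inequality gives $M\le e^a$. Since $L\ge\ell$, Markov's inequality gives $\Pr(L<e^{-4a})\le\Pr(-\log\ell>4a)\le1/4$. We may therefore take $\rho=1-\tfrac12e^{-4a}$.

Finally, the proof of (4) used nothing about the model beyond (1) and (2). In particular, the covariance need not decay with distance, so periodic covariance functions are included. The bound also holds for non-Gaussian priors with identical one-point distributions, and for any positive bounded likelihood, such as that of Student-t noise. Independent process noise with a fixed distribution is covered by adding it to $S_x$.

## 4. Examples

The first example shows that the assumption of noisy observations, which is part of the original model, cannot be dropped. The second shows that Lemma 2 does not rest on a hidden one-step minorization.

**Noise-Free Data.** Let $D=F=1$ and $\pi\equiv0$, and use the squared exponential covariance. Condition on the exact values $f(0,0)=0$ and $f(1,0)=1$. Then $P(0,\cdot)=\delta_0$ and $P(1,\cdot)=\delta_1$, so the invariant distribution is not unique.

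**Random Rotation.** On the state space $[0,1)$, let $S_x=x+U \bmod 1$ with $U$ uniform on $(0,1)$, and define $P$ by (2) with $L=2U$. Equation (1) holds with $\gamma$ uniform, and the proof of Lemma 2 applies with $c=1/2$ and $\rho=3/4$. Now suppose that a measure $\eta$ satisfies $\eta\le P(x,\cdot)$ for all $x$. For the intervals $I_j=[j/r,(j+1)/r)$ with $0\le j<r$, we get

$$\eta(I_j)\le P(j/r,I_j)=\int_0^{1/r}2u\,du=r^{-2}.$$

The total mass of $\eta$ is thus at most $1/r$ for every integer $r\geq 1$, so $\eta=0$.

## 5. Conclusion

We close with a summary and two limitations of the argument.

### 5.1 Summary of Contributions

We reproved the geometric ergodicity theorem of Vinogradska et al. (2017) from three facts. Stationarity makes the prior prediction independent of the state. Positivity of the likelihood turns this into a contraction for the posterior dynamics. Boundedness of the likelihood extends the convergence to weighted norms. No ergodic theorem for Markov chains is invoked.

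### 5.2 Discussion and Next Steps

The explicit rate is conservative. It typically approaches one exponentially fast in the number of observations, so it is not a practical estimate of the mixing time. Sharper rates for a given controller would have to use its policy, which our bound ignores.

The argument also relies on (1). This identity fails when the GP models state increments, since the prior mean of the successor is then the current state. Such models lie outside the original theorem as well. Without data they are random walks, so their ergodicity requires further assumptions.
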